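\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\mini}{\textbf{mini}}
\newcommand{\lex}{\textbf{lex}}

\title{Can a Darwiche--Pearl Agent Recover from Errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Darwiche--Pearl postulates are the standard rationality constraints on iterated belief revision. They cost nothing in learning power when all data are true, or when errors are corrected by their negations, because lexicographic revision is then universal. We show that they do restrict learning from positive data that are unreliable for a finite initial period. There is a learnable space on which every agent obeying the first two postulates fails, whatever its prior and its memory. If plausibility orders must be well-founded, the first postulate alone is restrictive. We then construct two universal agents, and so determine exactly which combinations of the four postulates, Independence and Recalcitrance allow one to learn everything that is learnable. Finally, we characterise the spaces that minimal and lexicographic revision learn in the presence of errors. When observables are closed under conjunction, minimal revision is universal and lexicographic revision is not.
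\end{abstract}

\section{Introduction}

Suppose that a scientist works with an instrument that malfunctions for a while and then starts to work properly. Nobody tells them when this happens. They accept each reading as it comes and revise their ranking of the candidate theories. Since everything they need to see will be seen after the malfunction has ended, one may hope that they can revise rationally and still reach the truth, at least when some method can reach it. We show that, on the standard account of rational iterated revision, this hope is mistaken.

That account consists of the AGM postulates \cite{AGM} and the four postulates C1--C4 of Darwiche and Pearl \cite{DP}. The first two of these express minimal change: an observation must not reorder the worlds that satisfy it (C1), nor the worlds that falsify it (C2). Whether such principles get in the way of finding the truth is the founding question of the learning-theoretic study of belief revision \cite{KSH,Kelly}. Particular methods are known to be weak, most notably the minimal revision of \cite{Boutilier}; see \cite{Kelly,BGS19}. The postulates themselves have fared well. In \cite{BGS16}, AGM conditioning is shown to solve every solvable inductive problem. In \cite{BGS19}, lexicographic revision, which satisfies C1--C4, is shown to learn every learnable space. It does so even on \emph{fair} streams, where finitely many errors occur and each is later corrected by its negation.

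Fair streams are defined only when the negation of every observable is observable. For positive data, we use the error model of our opening example: an arbitrary finite sequence, followed by a sound and complete stream. Streams of this form appear in \cite{PG}, where the universality of lexicographic revision on them is inferred from the theorem for negation-closed spaces \cite[Prop.~3.4]{PG}. We will see that negation-closure cannot be dropped there. Other models of noise in inductive inference are studied in \cite{FJ,Stephan,CJS}.

Our starting point is \cite{BCGV}, which characterises the priors that are appropriate for several revision methods, and notes that errors can spoil a prior that is appropriate for minimal revision. To recover from errors, an agent must ensure that \emph{every order it can be driven into} is again a suitable prior. We ask which postulates allow this.

After fixing the framework in Section~\ref{sec:prelim}, we characterise in Section~\ref{sec:learnable} the spaces that can be learned despite errors. Section~\ref{sec:postulates} contains our main result, a complete classification of the restrictive sets of postulates. In particular: C1 and C2 together are restrictive (Section~\ref{sec:c1c2}); C1 alone is restrictive for well-founded orders (Section~\ref{sec:c1}); and each of C2 and C1 can be given up to regain universality (Sections~\ref{sec:noc2} and~\ref{sec:noc1}). In Section~\ref{sec:classical}, we characterise what minimal and lexicographic revision can learn. This includes the class of spaces that minimal revision learns on fair streams, which is left open in \cite[Sec.~3.4]{BCGV}. We conclude in Section~\ref{sec:conclusion}.

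\section{Background and Preliminary Definitions}\label{sec:prelim}

We work in the framework of \cite{BGS19,BCGV}.

\begin{definition}[\cite{BGS19,BCGV}]
An \textbf{epistemic space} is a pair $\Sp=\langle S,O\rangle$, where $S$ is a non-empty set of worlds and $O\subseteq\mathcal P(S)$ is a set of observables, both at most countable. We write $O_s=\{p\in O:s\in p\}$ and require that $O_s\neq O_t$ for $s\neq t$. The space is \textbf{strongly separated} if $O_s\not\subseteq O_t$ for all $s\neq t$. It is \textbf{negation-closed} if $S\setminus p\in O$ for all $p\in O$.
\end{definition}

We assume that all observables are non-empty, so that they can be accepted, and that all $O_s$ are non-empty, so that every world produces data.

A \emph{data sequence} is an element of $O^*$, and a \emph{data stream} $\vec O$ is an infinite sequence of observables. We write $\epsilon$ for the empty sequence, $\sigma\tau$ for concatenation, $\vec O[n]$ for the initial segment of length $n$, and $\set(\sigma)$ for the set of entries of $\sigma$. A sequence or stream is \emph{sound} for $s$ if all its entries are in $O_s$, and \emph{complete} for $s$ if it contains all of $O_s$. A \emph{text} for $s$ is a sound and complete stream for $s$. When $s$ is the actual world, an entry outside $O_s$ is an \emph{error}.

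\begin{definition}
A \textbf{settling stream} for $s$ is a stream $\rho\vec T$, where $\rho\in O^*$ is arbitrary and $\vec T$ is a text for $s$. A \textbf{learner} is a map $L:O^*\to\mathcal P(S)$. It \textbf{identifies} $s$ on $\vec O$ if $L(\vec O[n])=\{s\}$ for all large $n$. It \textbf{tracks} $\Sp$ if it identifies every $s\in S$ on every settling stream for $s$. A space is \textbf{trackable} if some learner tracks it.
\end{definition}

The epistemic states of \cite{DP} may hold more information than a plausibility order. As in \cite{Lehmann,KP}, we therefore let the order depend on the whole history. We read $x\preceq y$ as ``$x$ is at least as plausible as $y$'', write $\prec$ for the strict part, and put $\min_\preceq X=\{x\in X:x\preceq y\text{ for all }y\in X\}$.

\begin{definition}
An \textbf{agent} on $\Sp$ assigns a total preorder $\preceq_\sigma$ on $S$ to every $\sigma\in O^*$. Its \textbf{prior} is $\preceq_\epsilon$, and as a learner it conjectures $\min_{\preceq_\sigma}S$. It is an \textbf{AGM agent} if its conjectures are non-empty and $\min_{\preceq_{\sigma p}}S=\min_{\preceq_\sigma}p$ for all $\sigma\in O^*$ and $p\in O$. It is \textbf{standard} if every $\preceq_\sigma$ is well-founded.
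\end{definition}

We use the semantic form of the postulates. Besides C1--C4, we consider two well-known additions, Independence (P) \cite{BM,JT} and Recalcitrance (Rec) \cite{NPP}.

\begin{definition}[\cite{DP,BM}]
An agent \textbf{satisfies} one of the following postulates if it holds for all $\sigma\in O^*$, $p\in O$ and $x,y\in S$.
\begin{description}
\item[C1] If $x,y\in p$, then $x\preceq_\sigma y$ iff $x\preceq_{\sigma p}y$.
\item[C2] If $x,y\notin p$, then $x\preceq_\sigma y$ iff $x\preceq_{\sigma p}y$.
\item[C3] If $x\in p$, $y\notin p$ and $x\prec_\sigma y$, then $x\prec_{\sigma p}y$.
\item[C4] If $x\in p$, $y\notin p$ and $x\preceq_\sigma y$, then $x\preceq_{\sigma p}y$.
\item[P] If $x\in p$, $y\notin p$ and $x\preceq_\sigma y$, then $x\prec_{\sigma p}y$.
\item[Rec] If $x\in p$ and $y\notin p$, then $x\prec_{\sigma p}y$.
\end{description}
\end{definition}

Note that Rec implies P, and P implies C3 and C4. On input $p$, \emph{minimal revision} (\mini) moves $\min_\preceq p$ to the front, and \emph{lexicographic revision} (\lex) moves all of $p$ to the front. Neither changes anything else. Together with a prior, each defines an agent satisfying C1--C4, and \lex\ also satisfies Rec.

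An observable \emph{separates} two worlds if it contains exactly one of them. Under \lex, two worlds are ranked by the last observation that separated them, or by the prior if there was none. An \emph{enumeration} of $S$ is a linear order in which each world has finitely many predecessors.

Finally, we need some notation from the observational topology of \cite{BGS16}. For a finite set or sequence $F$ of observables, $[F]$ is their intersection, with $[\emptyset]=S$. The \emph{closure} of $X\subseteq S$ is
\[
\cl(X)=\{s\in S:[F]\cap X\neq\emptyset\text{ for every finite }F\subseteq O_s\},
\]
and $X$ is \emph{closed} if $\cl(X)=X$. Directly from the definition,
\begin{equation}\label{eq:cl}
\cl(X)\cap p\subseteq\cl(X\cap p)\quad\text{for all }p\in O.
\end{equation}

\section{What Can Be Learned despite Errors?}\label{sec:learnable}

We first describe what unconstrained learners can do. For $s\in S$ and finite $D\subseteq O$, let
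\[
N(s,D)=\{x\in S:O_x\subseteq O_s\cup D\}.
\]
These are the worlds whose evidence against $s$ lies entirely within $D$. The set $N(s,D)$ is closed: a world outside it satisfies some $p\notin O_s\cup D$, and such a $p$ is disjoint from $N(s,D)$. The next notion is a variant of Angluin's tell-tales \cite{Angluin}.

\begin{definition}
A space \textbf{has error tell-tales} if for every $s\in S$ and every finite $D\subseteq O$ there is a finite $F\subseteq O_s$ with $[F]\cap N(s,D)=\{s\}$.
\end{definition}

\begin{lemma}\label{lem:necessary}
Every trackable space is strongly separated and has error tell-tales.
\end{lemma}

\begin{proof}
We use the locking sequence lemma (\cite[Lemma~1]{BGS19}, originally in \cite{BB}): if a learner identifies $s$ on all texts for $s$, then there is a sequence $\tau$, sound for $s$, such that the learner outputs $\{s\}$ on $\tau\tau'$ for every $\tau'$ sound for $s$.

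Let $L$ track $\Sp$ and fix $s$. For each finite $E\subseteq O$, let $\sigma_E$ list $E$. The learner $\tau\mapsto L(\sigma_E\tau)$ identifies $s$ on all texts, so it has a locking sequence $\tau_E$, which we may take to be non-empty.

Suppose that $O_x\subseteq O_s$. Then $\tau_\emptyset$ followed by a text for $x$ is a settling stream for $x$ on which $L$ converges to $\{s\}$. Hence $x=s$, and $\Sp$ is strongly separated.

Given $D$, let $F=\bigcup_{E\subseteq D}\set(\tau_E)$. Take $x\in[F]\cap N(s,D)$ and put $E=O_x\setminus O_s\subseteq D$. Continue $\sigma_E\tau_E$ with a stream listing the non-empty set $O_x\cap O_s$. The result is a text for $x$ on which $L$ converges to $\{s\}$. Hence $x=s$.
\end{proof}

For the converse we introduce a tool that will also drive Section~\ref{sec:noc2}. Let $\sigma/\tau$ be what remains of $\sigma$ after deleting the longest common initial segment of $\sigma$ and $\tau$.

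\begin{definition}
The \textbf{monitor} of a pair $(t,\tau)\in S\times O^*$ is the map
\[
M_{t,\tau}(\sigma)=\cl\big(N(t,\set(\tau))\cap[\sigma/\tau]\big).
\]
\end{definition}

This monitor checks the hypothesis that the stream is $\tau$ followed by a text for $t$. The point of part (b) below is that, even if this hypothesis is false, the monitor cannot go on favouring other worlds over the actual one.

\begin{lemma}\label{lem:monitors}
Let $\Sp$ be strongly separated and have error tell-tales. Let $M$ be a monitor and $\vec O$ a settling stream for $s$.
\begin{enumerate}
\item[(a)] $M(\sigma)\cap p\subseteq M(\sigma p)\subseteq M(\sigma)$ for all $\sigma$ and $p$.
\item[(b)] Either $s\in M(\vec O[n])$ for all $n$, or $M(\vec O[n])=\emptyset$ for all large $n$.
\item[(c)] Some monitor $M'$ has $M'(\vec O[n])=\{s\}$ for all large $n$.
\item[(d)] For every $\sigma$ and every non-empty $X\subseteq S$, there is a monitor $M'$ such that $M'(\sigma)\cap X$ is finite and non-empty.
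\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=M_{t,\tau}$, $N=N(t,\set(\tau))$, and $\vec O=\rho\vec T$ with $\vec T$ a text for $s$.

[Point (a)] If $\sigma p$ is an initial segment of $\tau$, then $M(\sigma p)=M(\sigma)$. Otherwise $(\sigma p)/\tau=(\sigma/\tau)p$, and the claim follows from \eqref{eq:cl} and the monotonicity of $\cl$.

[Point (b)] Write $\vec O=\pi\vec U$, where $\pi$ is the longest common initial segment of $\vec O$ and $\tau$. Then $M(\pi\vec U[k])=\cl(N\cap[\vec U[k]])$ for all $k$. Suppose that the first alternative fails. By (a), there is a $k$ with $s\notin\cl(N\cap[\vec U[k]])$.

[Case 1: $s\notin N$] Take $p\in O_s\setminus(O_t\cup\set(\tau))$. Then $p\cap N=\emptyset$. Since $p$ occurs in $\vec O$ but not in $\pi$, it occurs in $\vec U$. From that point on, $M$ is empty.

[Case 2: $s\in N$] Then $s\notin[\vec U[k]]$, so $\vec U$ contains an error. All errors lie in $\rho$, so $\vec T$ is a tail of $\vec U$. Choose a finite $F\subseteq O_s$ with $[F]\cap N\cap[\vec U[k]]=\emptyset$. All of $F$ occurs in $\vec U$, so $M$ is eventually empty.

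[Point (c)] We have $M_{s,\rho}(\rho\vec T[k])=\cl(N(s,\set(\rho))\cap[\vec T[k]])$. Once an error tell-tale for $s$ and $\set(\rho)$ has occurred in $\vec T[k]$, this set is $\cl(\{s\})$. By strong separation, $\cl(\{s\})=\{s\}$.

[Point (d)] Let $D=\set(\sigma)$, and define the preorder $x\sqsubseteq y$ iff $O_x\setminus D\subseteq O_y\setminus D$. Then $M_{y,\sigma}(\sigma)=N(y,D)=\{x:x\sqsubseteq y\}$. If $x\sqsubseteq y$ and $x\neq y$, strong separation gives $O_x\cap D\neq O_y\cap D$. So a set of pairwise $\sqsubseteq$-comparable worlds has at most $2^{|D|}$ elements. In particular, $X$ has an element $y$ with no element of $X$ strictly below it. The set $N(y,D)\cap X$ contains $y$ and consists of pairwise equivalent worlds, so it is finite.
\end{proof}

\begin{theorem}\label{th:trackable}
An epistemic space is trackable iff it is strongly separated and has error tell-tales.
\end{theorem}

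\begin{proof}
[$\Rightarrow$] This is Lemma~\ref{lem:necessary}. [$\Leftarrow$] List the countably many monitors as $M_0,M_1,\ldots$ On input $\sigma$, output the first singleton among the sets $M_j(\sigma)$, or an arbitrary singleton if there is none. On a settling stream for $s$, some $M_k$ is eventually $\{s\}$ by Lemma~\ref{lem:monitors}(c). By Lemma~\ref{lem:monitors}(b), eventually each of $M_0,\dots,M_{k-1}$ is empty or contains $s$. From then on the output is $\{s\}$.
\end{proof}

The need for strong separation parallels the subset principle for noisy texts in \cite{CJS}. Without errors, \lex\ learns every strongly separated space from any enumeration, since the finitely many predecessors of the actual world are eventually refuted. The failures in the next section are therefore due to errors alone.

\section{Learning under the Darwiche--Pearl Postulates}\label{sec:postulates}

We can now state our main result.

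\begin{theorem}\label{th:main}
Let $\Pi$ be any subset of $\{\mathrm{C1},\mathrm{C2},\mathrm{C3},\mathrm{C4},\mathrm{P},\mathrm{Rec}\}$.
\begin{enumerate}
\item[(i)] Every trackable space is tracked by some AGM agent satisfying $\Pi$ iff $\Pi$ includes neither $\{\mathrm{C1},\mathrm{C2}\}$ nor $\{\mathrm{C1},\mathrm{Rec}\}$.
\item[(ii)] Every trackable space is tracked by some standard AGM agent satisfying $\Pi$ iff $\mathrm{C1}\notin\Pi$.
\end{enumerate}
\end{theorem}

The left-to-right directions follow from Theorems~\ref{th:c1c2} and~\ref{th:c1}, and the right-to-left directions from Theorems~\ref{th:noc2} and~\ref{th:noc1}. The two negative theorems do not assume that the agent is AGM. They rest on two opposing demands that C1 places on a reliable agent.

\begin{lemma}\label{lem:demands}
Suppose that an agent satisfies C1 and tracks $\Sp$. Then for every $\sigma\in O^*$:
\begin{enumerate}
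\item[(a)] no world $s$ lies in the closure of $\{x:x\prec_\sigma s\}$;
\item[(b)] if $O_x\setminus O_y=\{p\}$ and $O_x\cap O_y\neq\emptyset$, then $x\prec_{\sigma p}y$.
\end{enumerate}
\end{lemma}

\begin{proof}
[Point (a)] Suppose that $s$ lies in this closure, and let $\vec T$ be a text for $s$. For each $n$, some $x\prec_\sigma s$ belongs to $[\vec T[n]]$. By C1, $x\prec_{\sigma\vec T[n]}s$. So $s$ is not identified on $\sigma\vec T$, a contradiction.

[Point (b)] Let the stream $\vec U$ list $O_x\cap O_y$. Then $p\vec U$ is a text for $x$, so $x\prec_{\sigma p\vec U[n]}y$ for some $n$. Every entry of $\vec U$ contains both $x$ and $y$. By C1, $x\prec_{\sigma p}y$.
\end{proof}

Part (a) is a form of the tell-tale condition on priors from \cite[Th.~4]{BCGV}, now imposed on every reachable order. It forbids promoting too many worlds above $s$. Part (b) forces certain promotions to be made at once, because $p$ may never be observed again.

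\subsection{C1 and C2 Together are Restrictive}\label{sec:c1c2}

Let $\Sp_1$ have the worlds $u$, $t$, and $x_i,y_i$ for $i\in\mathbb N$. Its observables are
\[
q=\{t\}\cup\{x_i:i\in\mathbb N\},\qquad r=\{x_i,y_i:i\in\mathbb N\},\qquad b_i=S\setminus\{x_i\},\qquad c_i=\{u,x_i,y_i\}.
\]

\begin{theorem}\label{th:c1c2}
The space $\Sp_1$ is trackable. It is tracked by no agent that satisfies C1 and C2, and by no agent that satisfies C1 and Rec.
\end{theorem}

\begin{proof}
We have
\[
\{x_i\}=q\cap c_i,\qquad\{y_i\}=r\cap c_i\cap b_i,\qquad\{u\}=c_0\cap c_1,\qquad\{t\}=q\cap\textstyle\bigcap_i b_i.
\]
So $\Sp_1$ is strongly separated, and every world other than $t$ has error tell-tales. The set $N(t,D)$ contains $x_i$ or $y_i$ only if $c_i\in D$. It is therefore finite, and strong separation gives an error tell-tale for $t$ and $D$. By Theorem~\ref{th:trackable}, $\Sp_1$ is trackable.

Now let an agent satisfy C1 and track $\Sp_1$. Each observable true at $t$ omits at most one $x_i$, so $t$ lies in the closure of every infinite set of $x_i$'s. By Lemma~\ref{lem:demands}(a), we reach a contradiction as soon as infinitely many $x_i$ strictly precede $t$. Under Rec, this happens on observing $r$.

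Assume C2 instead. We present three blocks of data.

[Step 1] Present $q$. Since $O_{x_i}\setminus O_{y_i}=\{q\}$ and both worlds satisfy $c_i$, Lemma~\ref{lem:demands}(b) gives $x_i\prec_q y_i$ for all $i$.

[Step 2] Present a text for $u$ until the conjecture is $\{u\}$. Let $\sigma=q\tau$ be the data so far, so that $u\prec_\sigma t$. Let $I$ be the cofinite set of those $i$ with $b_i\notin\set(\tau)$. The only observables separating $x_i$ from $y_i$ are $q$ and $b_i$, and for $i\in I$ neither occurs in $\tau$. By C1 and C2, $x_i\prec_\sigma y_i$ for all $i\in I$.

[Step 3] Present $r$. For every $i\in I$,
\[
x_i\ \prec_{\sigma r}\ y_i\ \prec_{\sigma r}\ u\ \prec_{\sigma r}\ t.
\]
The first inequality holds by C1, as $x_i,y_i\in r$. The second holds by Lemma~\ref{lem:demands}(b), as $O_{y_i}\setminus O_u=\{r\}$ and both worlds satisfy $c_i$. The third holds by C2, as $u,t\notin r$. Contradiction.
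\end{proof}

In the last step, reliability requires $u$ to fall behind all the $y_i$. By C2, $u$ takes $t$ with it, and no finite amount of true data can bring $t$ back.

\subsection{C1 Alone is Restrictive for Standard Agents}\label{sec:c1}

Postulate C2 has often been questioned (see, e.g., \cite{Lehmann,KP}), whereas C1 is widely accepted. However, an agent who ranks worlds by natural numbers or ordinals cannot escape by rejecting C2.

The space $\Sp_2$ consists of disjoint levels $A_k\cup\{t_k\}$ for $k\in\mathbb N$, where each $A_k$ is countably infinite and $t_k\notin A_k$. Let $B_m$ be the union of the levels with index less than $m$. The observables are
\[
p_k=S\setminus\{t_k\},\qquad B_m\cup\{a\}\ \text{ for }a\in A_m,\qquad B_m\setminus\{a\}\ \text{ for }a\in A_k,\ k<m.
\]

\begin{theorem}\label{th:c1}
The space $\Sp_2$ is trackable. Every agent that satisfies C1 and tracks $\Sp_2$ has a non-well-founded prior.
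\end{theorem}

\begin{proof}
The observable $p_k$ is false only at $t_k$. If $a\in A_k$ and $x\neq a$, then infinitely many observables $B_m\setminus\{a\}$ are true at $x$ and false at $a$. So $\Sp_2$ is strongly separated, and $N(a,D)=\{a\}$ for every finite $D$.

For $t_k$ and a finite $D$, choose a non-empty finite $A'\subseteq A_k$ containing every $a\in A_k$ with $B_k\cup\{a\}\in D$. Let $F=\{B_{k+1}\setminus\{a\}:a\in A'\}$, so that $[F]=B_{k+1}\setminus A'$. Every $x\in[F]$ other than $t_k$ lies in $B_k\cup\{a\}$ for some $a\in A_k\setminus A'$. This observable is not in $O_{t_k}\cup D$, so $x\notin N(t_k,D)$. By Theorem~\ref{th:trackable}, $\Sp_2$ is trackable.

Now let an agent satisfy C1 and track $\Sp_2$, and fix $k$. For $a\in A_{k+1}$ we have $O_a\setminus O_{t_k}=\{p_k\}$, and both worlds satisfy $p_{k+1}$. By Lemma~\ref{lem:demands}(b), $a\prec_{p_k}t_k$.

Suppose that for every $a'\in A_k$ there is an $a\in A_{k+1}$ with $a'\preceq_\epsilon a$. By C1, $a'\preceq_{p_k}a\prec_{p_k}t_k$, so all of $A_k$ strictly precedes $t_k$ after $p_k$. But $t_k\in\cl(A_k)$, because each observable true at $t_k$ omits at most one element of $A_k$. This contradicts Lemma~\ref{lem:demands}(a).

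Hence for each $k$ there is an $a_k\in A_k$ with $a\prec_\epsilon a_k$ for all $a\in A_{k+1}$. Then $a_{k+1}\prec_\epsilon a_k$ for all $k$.
\end{proof}

The argument uses only streams in which every observation after the first is true. The need for non-well-founded priors in error-free learning was discovered in \cite{BGS19}. There it comes from an infinite descending chain of sets $O_s$, which cannot occur in a trackable space.

\subsection{Universal Learning is Possible without C2}\label{sec:noc2}

Without C2, the agent may demote each refuted world by a different amount. The monitors tell it how far.

\begin{theorem}\label{th:noc2}
Every trackable space is tracked by an AGM agent that satisfies C1, C3, C4 and P.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:trackable}, Lemma~\ref{lem:monitors} applies. All orders in this proof are linear. For a family of strict linear orders $<_\sigma$, the postulates C1, C3, C4 and P all follow from
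\begin{equation}\label{eq:star}
x\in p\ \text{ and }\ x<_\sigma y\quad\Longrightarrow\quad x<_{\sigma p}y.
\end{equation}

[Auxiliary orders] Let $M_0,M_1,\ldots$ be a list of all monitors, possibly with repetitions, to be chosen below. Define $\beta_\sigma(x)\in\{0,1\}^{\mathbb N}$ by letting its $j$-th bit be $0$ iff $x\in M_j(\sigma)$. Let $<_\sigma$ order the worlds lexicographically by $\beta_\sigma$, with ties broken by a fixed enumeration of $S$. By Lemma~\ref{lem:monitors}(a), observing $p$ leaves the bits of worlds in $p$ unchanged and decreases no bit of any world. So \eqref{eq:star} holds.

[Choice of the list] We arrange that every non-empty Boolean combination $Y$ of observables, including $S$, has a $<_\sigma$-least element for every $\sigma$. There are countably many pairs $(\sigma,Y)$. At even stages, append the next monitor from a fixed list of all monitors. At odd stages, take the next pair $(\sigma,Y)$. Let $X$ be the set of those worlds in $Y$ whose bit string at $\sigma$, for the finitely many monitors listed so far, is lexicographically least. By Lemma~\ref{lem:monitors}(d), we can append a monitor $M$ such that $M(\sigma)\cap X$ is finite and non-empty. However the list continues, the worlds in $M(\sigma)\cap X$ precede the rest of $Y$ in $<_\sigma$. One of them is therefore least in $Y$.

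[The agent] Let $h(\epsilon)$ be the $<_\epsilon$-least world. Let $h(\sigma p)=h(\sigma)$ if $h(\sigma)\in p$, and otherwise let $h(\sigma p)$ be the $<_\sigma$-least element of $p$. The order $\prec_\sigma$ is $<_\sigma$ with $h(\sigma)$ moved to the front. Then $h(\sigma p)$ is the $\prec_\sigma$-least element of $p$, so the agent is AGM.

To check \eqref{eq:star} for $\prec$, let $x\in p$ and $x\prec_\sigma y$. Then $y$ is neither $h(\sigma)$ nor $h(\sigma p)$. If $x=h(\sigma p)$, we are done. Otherwise $x\neq h(\sigma)$ as well, since $x\in p$. Hence $x<_\sigma y$, so $x<_{\sigma p}y$, and so $x\prec_{\sigma p}y$.

[Convergence] Let $\vec O=\rho\vec T$, where $\vec T$ is a text for $s$. By Lemma~\ref{lem:monitors}(b,c), there are $k$ and $n_0\geq|\rho|$ such that, from time $n_0$ on, $M_k$ equals $\{s\}$ and each $M_j$ with $j<k$ is empty or contains $s$. The first monitor that distinguishes $s$ from any given world then contains $s$. Thus $s$ is $<_{\vec O[n]}$-least for all $n\geq n_0$.

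After time $n_0$, the conjecture can only change to $s$, and $s$ is never abandoned. So the conjectures converge to some world $y$. Suppose that $y\neq s$, and let $m$ be least such that $h(\vec O[n])=y$ for all $n\geq m$. Every observation after the first $m$ is true at $y$.

If $m\leq|\rho|$, then $O_s\subseteq O_y$, contradicting strong separation. If $m>|\rho|$, then the last entry $p$ of $\vec O[m]$ is true at $s$, and $y$ was chosen as the $<_{\vec O[m-1]}$-least element of $p$. So $y<_{\vec O[m-1]}s$. By \eqref{eq:star}, $y<_{\vec O[n]}s$ for all $n\geq m$. This contradicts the fact that $s$ is eventually least.
\end{proof}

\subsection{Universal Learning is Possible without C1}\label{sec:noc1}

Without C1, the agent may put the guess of a reliable learner in second place, ready to take over when the current conjecture is refuted. An AGM agent cannot drop an unrefuted conjecture, so it must avoid adopting one whose refutations may all have gone by.

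\begin{definition}
Write $x\lhd_\sigma y$ if $x\neq y$ and some final segment of $\sigma$ is sound for $x$ and contains all of $O_x\setminus O_y$. A world $y$ is \textbf{safe} at $\sigma$ if there is no $x$ with $x\lhd_\sigma y$.
\end{definition}

Let $<^{\mathrm{lex}}_\sigma$ be the order that \lex\ produces on $\sigma$ from an enumeration of $S$. It is a finite concatenation of suborders of that enumeration, and hence a well-order.

\begin{lemma}\label{lem:safe}
Let $\Sp$ be trackable.
\begin{enumerate}
\item[(a)] If $x\lhd_\sigma y$, then $\sigma\neq\epsilon$, the last entry of $\sigma$ contains $x$, and $x<^{\mathrm{lex}}_\sigma y$.
\item[(b)] If $x\lhd_{\sigma q}y$ and $y\in q$, then $x\lhd_\sigma y$.
\item[(c)] If $\vec O$ is a settling stream for $s$, then $s$ is safe at $\vec O[n]$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
[Point (a)] By strong separation, $O_x\setminus O_y\neq\emptyset$. So the final segment witnessing $x\lhd_\sigma y$ is non-empty, and it includes the last entry of $\sigma$ that separates $x$ from $y$. All its entries contain $x$.

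[Point (b)] Since $q\notin O_x\setminus O_y$, we can delete the last entry from the witnessing segment.

[Point (c)] Let $\vec O=\rho\vec T$, where $\vec T$ is a text for $s$. Let $k$ be large enough that $\vec T[k]$ contains an error tell-tale $F$ for $s$ and $\set(\rho)$. Suppose that $x\lhd_{\rho\vec T[k]}s$. The elements of the non-empty set $O_x\setminus O_s$ can occur only in $\rho$. So $x\in N(s,\set(\rho))$, and the witnessing segment includes all of $\vec T[k]$. Then $x\in[F]$, which gives $x=s$. Contradiction.
\end{proof}

\begin{theorem}\label{th:noc1}
Every trackable space is tracked by a standard AGM agent that satisfies C2 and Rec, and hence also C3, C4 and P.
\end{theorem}

\begin{proof}
Let $g:O^*\to S$ give the guesses of the learner from the proof of Theorem~\ref{th:trackable}. Let $\prec_\epsilon$ be an enumeration of $S$. Define $\prec_{\sigma p}$ by concatenating four blocks:
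\begin{enumerate}
\item the $\prec_\sigma$-least element of $p$;
\item the world $g(\sigma p)$, provided that it is in $p$, is safe at $\sigma p$, and is not in the first block;
\item the rest of $p$, ordered by $<^{\mathrm{lex}}_{\sigma p}$;
\item the set $S\setminus p$, ordered by $\prec_\sigma$.
\end{enumerate}
By induction, these are well-orders. By construction, the agent is AGM and satisfies C2 and Rec. Let $h(\sigma)$ be the $\prec_\sigma$-least world.

We show by induction that $h(\sigma)$ is safe at $\sigma$. [Base case] Every world is safe at $\epsilon$, by Lemma~\ref{lem:safe}(a). [Inductive step] Let $y=h(\sigma q)$, the $\prec_\sigma$-least element of $q$, and suppose that $x\lhd_{\sigma q}y$. By Lemma~\ref{lem:safe}(a,b), $x\in q$ and $x\lhd_\sigma y$. So $\sigma\neq\epsilon$, the world $x$ lies in one of the first three blocks of $\prec_\sigma$, and $x<^{\mathrm{lex}}_\sigma y$. Since $y$ is not safe at $\sigma$, it is not in the first block (by the inductive hypothesis) or in the second. Hence $x\prec_\sigma y$, contradicting the choice of $y$.

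Now let $\vec O=\rho\vec T$, where $\vec T$ is a text for $s$. By Lemma~\ref{lem:safe}(c), there is an $n_0>|\rho|$ from which on $s$ is safe and is the guess of $g$. From then on, $s$ is in first or second place. Once $s$ is first, it stays first.

Suppose that $y=h(\vec O[n_0])\neq s$. Since $y$ is safe at $\vec O[n_0]$, some element of $O_s\setminus O_y$ has not occurred in $\vec T[n_0-|\rho|]$. So some later observation is false at $y$. The world $y$ stays first until the earliest such observation, and then $s$ takes its place.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The two universal agents consult their history. By contrast, a \emph{one-step revision method} in the sense of \cite{BGS19} sees only the space, the current order and the new observation. The negative theorems cover such methods as a special case. If both C1 and C2 are given up, there is a positive result for them too.

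\begin{corollary}
There is a one-step revision method that, on every trackable space and from a suitable prior, induces a standard AGM agent that satisfies Rec and tracks the space.
\end{corollary}

\begin{proof}
In a finite trackable space every set is closed, so \lex\ works by Theorem~\ref{th:classical}(i) below. On an infinite one, modify the preceding construction by ordering both the third and the fourth block by $<^{\mathrm{lex}}_{\sigma p}$, computed from an enumeration that may depend on $\sigma p$. Only C2 is lost, and the rest of the proof is unchanged.

Some infinite set of worlds is not separated by any entry of $\sigma p$, so there are infinitely many choices for $\prec_{\sigma p}$. Treating the data sequences one at a time, each after its initial segments, we can make all the orders distinct. Then $\prec_{\sigma p}$ is a function of $\prec_\sigma$ and $p$. On all other inputs, let the method be \lex.
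\end{proof}

\subsection{How Much Depends on the Error Model?}

One could extend fairness to positive data more liberally. Call a stream \emph{weakly fair} for $s$ if it is complete for $s$, it has finitely many errors, and for each error $p$ and each $x\in p$ some later observation is true at $s$ and false at $x$. In a strongly separated space, all settling streams are weakly fair. Part (i) below therefore shows that C1 and C2 are restrictive for every class of streams between these two. Part (ii) marks the limit of the phenomenon: it disappears if every true observation is guaranteed to recur, as in the noisy texts of \cite{Stephan}.

\begin{proposition}
(i) Some learner identifies every world of $\Sp_1$ on all its weakly fair streams. (ii) On every strongly separated space, some standard AGM agent satisfying C1--C4 identifies each $s$ on all streams that have finitely many errors and contain each element of $O_s$ infinitely often.
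\end{proposition}

\begin{proof}
[Point (i)] On input $\sigma$, output the $<^{\mathrm{lex}}_\sigma$-least world among the candidates $\{u,t\}\cup\{x_i,y_i:c_i\in\set(\sigma)\}$. Consider a weakly fair stream for $s$, and let $x\neq s$. Some true observation that excludes $x$ comes after all errors that contain $x$. (If there are no such errors, use completeness and strong separation.) From then on, $s$ precedes $x$. If $s\neq u$, only finitely many distinct $c_i$ occur, so the candidates stabilise to a finite set containing $s$, and $s$ is identified. If $s=u$, two distinct $c_i$ occur after the last error, and from then on $u$ precedes all other worlds.

[Point (ii)] Use the ranking operator of \cite{DP}, which gives an AGM agent satisfying C1--C4. It sets $\kappa_{\sigma p}(x)=\kappa_\sigma(x)-\min_{y\in p}\kappa_\sigma(y)$ for $x\in p$, and $\kappa_{\sigma p}(x)=\kappa_\sigma(x)+1$ otherwise. Let $\kappa_\epsilon$ number the worlds $0,1,2,\ldots$ After the last error, only finitely many worlds have rank at most that of $s$. From then on, $\kappa(x)-\kappa(s)$ never decreases, and it increases whenever $x$ is refuted. Every $x\neq s$ is refuted infinitely often.
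\end{proof}

\section{Minimal and Lexicographic Revision under Errors}\label{sec:classical}

By Theorem~\ref{th:c1c2}, neither \mini\ nor \lex\ tracks every trackable space. We now determine what each can do. We say that a method tracks $\Sp$ if it does so from some prior.

\subsection{Minimal Revision Can Recover where Lexicographic Revision Cannot}

We borrow a term from the combinatorics of finite set systems \cite{EFF}.

\begin{definition}
A space is \textbf{cover-free} if for every $s\in S$ and every finite $K\subseteq S\setminus\{s\}$, some $p\in O_s$ is disjoint from $K$. It is \textbf{infinitely cover-free} if there are always infinitely many such $p$.
\end{definition}

\begin{theorem}\label{th:classical}
(i) Lexicographic revision tracks $\Sp$ iff every observable is closed. (ii) Minimal revision tracks $\Sp$ iff $\Sp$ is cover-free. In both cases, when the condition holds, any enumeration of $S$ can serve as the prior.
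\end{theorem}

\begin{proof}
[Point (i), $\Rightarrow$] After $p$ is observed, all of $p$ strictly precedes each $s\notin p$. By Lemma~\ref{lem:demands}(a), $s\notin\cl(p)$.

[Point (i), $\Leftarrow$] The space is strongly separated. Indeed, if $O_s\subseteq O_x$, then $s\in\cl(p)=p$ for all $p\in O_x$, so $O_s=O_x$ and $s=x$. Start from an enumeration and consider $\rho\vec T$, where $\vec T$ is a text for $s$. After $\rho$, each world ahead of $s$ lies in one of the finitely many errors in $\rho$, or is one of the finitely many prior predecessors of $s$. So there is a finite $F\subseteq O_s$ such that $[F]$ contains none of these worlds. Once $F$ has occurred in $\vec T$, the world $s$ is first and stays first.

[Point (ii), $\Leftarrow$] Starting from an enumeration, each step moves a single world. So after $\rho$, the set $K$ of worlds ahead of $s$ is finite. True observations add no world to this set. The text contains some $p$ disjoint from $K$, which puts $s$ first for good.

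[Point (ii), $\Rightarrow$] Minimal revision creates no new ties, and on input $p$ a relation $x\prec w$ persists unless $w\in\min_\preceq p$. Call $p$ an \emph{anchor} of $w$ if $w\in\min_\preceq p$. In every reachable order, every world $w$ has an anchor (cf.\ \cite[Lemma~3]{BCGV}). Otherwise, each $p\in O_w$ contains a world strictly ahead of $w$, and all these worlds stay ahead throughout any text for $w$.

Given $s$ and $K$, present a text for $s$ until the conjecture is $\{s\}$. From now on, $s$ is tied with no other world. For each $w\in K$ in turn, if $s\prec w$, present an anchor of $w$. This anchor omits $s$. So it puts $w$ ahead of $s$, and the worlds already ahead of $s$ stay there. In the end, all of $K$ is strictly ahead of $s$. An anchor of $s$ in this order is disjoint from $K$.
\end{proof}

Thus \lex\ tracks all negation-closed spaces and all finite trackable spaces, whereas \mini\ tracks a finite space only if all singletons are observable. When observations can be conjoined, the comparison is reversed.

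\begin{corollary}
Consider the spaces in which every non-empty intersection of two observables is observable. Minimal revision tracks every trackable space in this class. Lexicographic revision does not.
\end{corollary}

\begin{proof}
A trackable space in this class is strongly separated. Given $s$ and $K$, intersect observables true at $s$ that exclude the members of $K$ one by one. This shows that the space is cover-free. Now let $S=\mathbb Q$, with the bounded open intervals with rational endpoints as observables. This space is in the class and is cover-free, hence trackable. But the observable $(0,1)$ is not closed.
\end{proof}

Concretely, suppose that a measured quantity equals $0$ and that one faulty reading places it in $(0,1)$. Lexicographic revision promotes the whole interval, and every finite set of true readings leaves part of it ahead of $0$. Minimal revision promotes a single point, which a sufficiently precise reading excludes.

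\subsection{What Can Minimal Revision Learn on Fair Streams?}

In a negation-closed space, a stream is \emph{fair} for $s$ if it is complete for $s$, it has finitely many errors, and each error $p$ is followed at some later time by $S\setminus p$ \cite{BGS19}. A four-world space on which \mini\ fails on fair streams is given in \cite[Prop.~2]{BCGV}. The general situation is as follows.

\begin{theorem}\label{th:fair}
Let $\Sp$ be negation-closed. There is a prior from which minimal revision identifies every world on all its fair streams iff $|S|\leq2$ or $\Sp$ is infinitely cover-free.
\end{theorem}

\begin{proof}
[$\Leftarrow$] If $|S|\leq2$, the last non-trivial observation in a fair stream for $s$, if any, is $\{s\}$, so any prior works. If $\Sp$ is infinitely cover-free, start from an enumeration. After the last error, the set $K$ of worlds ahead of $s$ is finite, and only finitely many observables have occurred. So some $p\in O_s$ disjoint from $K$ is still to come, and it puts $s$ first for good.

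[$\Rightarrow$] Let $|S|\geq3$. Settling streams are fair, so $\Sp$ is cover-free and anchors exist as in the proof of Theorem~\ref{th:classical}. Suppose that only finitely many $p\in O_s$ are disjoint from some finite $K\not\ni s$. For each such $p\neq\{s\}$, add an element of $p\setminus\{s\}$ to $K$. By cover-freeness, $\{s\}$ is observable, and it is now the only element of $O_s$ disjoint from $K$.

Choose distinct worlds $v,w\neq s$. Present a text for $v$ until the conjecture is $\{v\}$, and then present $\{s\}$. Now $s$ is alone in first place and $v$ is alone in second place. Using anchors as before, put $w$ ahead of $s$, and then put the remaining members of $K$ ahead of $s$. The first of these anchors omits $v$ and the later ones omit $w$, so none of them is $S\setminus\{s\}$.

Finish with a stream listing all elements of $O_s$ other than $\{s\}$. There is at least one, namely the complement of the first anchor. The whole stream is fair for $s$: any error $S\setminus\{s\}$ precedes our presentation of $\{s\}$, and all other errors are corrected in the final part. But every observation in the final part meets $K$, so $s$ stays behind $K$ forever.
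\end{proof}

In particular, on fair streams \mini\ fails on \emph{every} finite negation-closed space with at least three worlds. It succeeds on $\mathbb N$ with the non-empty finite sets and their complements as observables.

\section{Conclusion}\label{sec:conclusion}

We characterised the spaces that can be learned from positive data after a finite period of errors (Theorem~\ref{th:trackable}), and determined which postulates of iterated revision allow an agent to learn all of them (Theorem~\ref{th:main}). The Darwiche--Pearl postulates do not. The conflict lies in their two minimal change requirements, C1 and C2. Either can be kept if the other is dropped, but keeping C1 requires non-well-founded orders. We also characterised the power of lexicographic and minimal revision under errors (Theorems~\ref{th:classical} and~\ref{th:fair}), and found that on settling streams neither dominates the other.

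Two questions remain open. First, does Theorem~\ref{th:main} hold unchanged for one-step revision methods, or do further sets of postulates become restrictive when the plausibility order is the agent's only memory? Second, our universal agents are not claimed to be computable. Which postulates are restrictive when both agents and learners must be?

\end{document}
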